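# Low-Degree Multicalibration Is Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gopalan, Kim, Singhal and Zhao introduced low-degree multicalibration as an efficient way to obtain some of the guarantees of multicalibration. We prove that with many labels, no other efficient method obtains more.

A *guarantee* is any closed condition on the joint law of the predicted and true probabilities, imposed on every large group and on every merging of the $l$ labels into a fixed number of classes. Its *degree* is the first level of the low-degree hierarchy that implies it. Consider learners that compete with a class $\mathcal C$ in squared error and access $\mathcal C$ through polynomially many calls to an exact empirical risk minimization (ERM) oracle. For these learners, every guarantee of degree $k\ge2$ has sample complexity $\tilde\Theta(l^k\log|\mathcal C|)$ at small constant error. No guarantee of infinite degree is attainable at fully polynomial cost.

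The lower bound is unconditional and allows unbounded computation. It follows from a lifting theorem: any behavior that degree-$k$ multicalibration permits can be forced on every learner with substantially fewer than $l^{k+1}\log|\mathcal C|$ samples. As a consequence, the hierarchy is a sound and complete proof system for the inequalities that efficient learners can enforce.

## 1 Introduction

Multicalibration [HKRR18] asks that a predictor be calibrated on every group in a rich class $\mathcal C$. It rules out overconfidence on each group, and it supports loss minimization for many losses and groups at once [GKRSW22, RY21]. It is also expensive when the number of labels $l$ is large.

Gopalan, Kim, Singhal and Zhao [GKSZ22] asked which of these benefits can be had more cheaply. Their answer was a hierarchy whose $k$th level tests the prediction error only against polynomials of degree less than $k$ in the prediction. Low levels already give bounds on moments, covariances and error rates. They asked whether low-degree methods recover further consequences of multicalibration, such as multi-group learning. They also speculated that the hierarchy is a proof system, analogous to sum-of-squares.

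These results show that low degree is *sufficient* for efficiency. Later work has given algorithms and lower bounds for other notions, one notion at a time [GHR24, CLNR26, Oko26, ROK26]. It remained possible that different tests, or an algorithm unrelated to boosting, would deliver much more at the same price.

> *Can an efficient learner guarantee anything that does not already follow from low-degree multicalibration?*

## 2 Overview of Contributions

We show that the answer is no, for learners that access $\mathcal C$ through an oracle and guarantees that survive the merging of labels. There are three contributions.

1. We determine the sample complexity of every such guarantee beyond the first level, up to logarithmic factors. The exponent of $l$ equals the level of the hierarchy at which the guarantee first holds.
2. We prove a lifting theorem. It converts any counterexample for degree-$k$ multicalibration into a counterexample for all learners, with arbitrarily small loss in the size of the violation.
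3. We show that an inequality can be enforced efficiently exactly when it has a low-degree certificate. Lower bounds for learning thereby reduce to questions about polynomials in a constant number of variables.

**Organization of manuscript.** The rest of this section states the results informally and discusses earlier work. Section 3 gives the definitions. Sections 4 and 5 prove the upper and lower bounds. Section 6 develops the proof system and its applications.

### 2.1 Profiles and Guarantees

A user of an $l$-class predictor typically cares about a few outcomes, such as "cat, dog, or neither." These are described by a *coarsening* $M:[l]\to[r]$, which is unknown at training time. Let $f$ be the learned predictor and $f^*$ the Bayes optimal one. On a group $c$, the quality of $f$ for this user is captured by the joint law of
$$u=Mf(x),\qquad v=Mf^*(x).$$
We call this law a *profile*. A *guarantee* is a closed set of acceptable profiles. Examples are the moment bound $\mathbf E[u_1^k]\le\mathbf E[v_1^k]$, the covariance bound $\mathrm{Cov}(u_1,v_1)\ge0$, a bound on smooth calibration error, and a bound on the regret of a continuous decision rule. A guarantee need not be linear, convex, or testable from labels.

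### 2.2 Degree Determines Sample Complexity

Write $d=\ln|\mathcal C|$. Call a learner *oracle-efficient* if it makes $\mathrm{poly}(l,d)$ calls to an ERM oracle for $\mathcal C$. We always require its output to be *accurate*, meaning competitive with $\mathcal C$ in squared error.

**Theorem 1 (Informal).** *At any sufficiently small constant error, the oracle-efficient sample complexity of a guarantee of degree $k\ge2$ is $\tilde\Theta(l^kd)$, provided $d\ge\mathrm{polylog}(l)$. A guarantee can be attained to error $\epsilon$ with $\mathrm{poly}(l,d,1/\epsilon)$ samples and calls if and only if its degree is finite.*

A learner that may enumerate $\mathcal C$ needs only $\tilde O(l+d)$ samples at any fixed degree (Remark 4.3). The exponent $k$ is therefore the price of efficiency. The lower bound comes from a statement that mentions no particular guarantee.

**Theorem 2 (Informal).** *Let $\nu$ be any profile that a degree-$k$ multicalibrated predictor can have. For every accurate oracle-efficient learner with at most $l^{k+1}d/\mathrm{polylog}(ld)$ samples, there is an instance on which its output has a profile close to $\nu$, on a group of constant mass.*

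The proof has two main steps. First, we encode $\nu$ as a random string with one marked position. Degree-$k$ calibration turns out to make the mark independent of any $k$ symbols of the string. Second, we plant this structure in a hidden group. The independence keeps the group's correlation with every oracle query at the level of noise. A small set of decoy groups then wins every ERM call, and the learner never sees the hidden group.

### 2.3 A Complete Proof System

**Theorem 3 (Informal).** *Let $\Phi$ be continuous and $k\ge2$. The inequality $\mathbf E\,\Phi(u,v)\le\beta$ can be enforced oracle-efficiently with $\tilde O(l^kd)$ samples if there is a vector $q$ of polynomials of degree less than $k$ such that*
$$\Phi(u,v)\le\beta+\langle q(u),v-u\rangle\quad\text{for all }u,v.$$
*Otherwise, enforcing it takes $\tilde\Omega(l^{k+1}d)$ samples.*

Section 6 uses this to compute the following degrees.

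| Guarantee | Degree (exponent of $l$) |
|---|---|
| The $k$th moment upper bound of [GKSZ22], $k\ge2$ | $k$ |
| Predicted entropy is at least true entropy, on average | $\infty$ |
| Calibration against a continuous weight function | finite only for polynomials |
| Multi-group classification with excess error $\beta$ | $\Theta(1/\beta)$ |

### 2.4 Discussion and Related Works

Gopalan, Hu and Rothblum [GHR24] made the case for calibration on all subsets of labels. They audit projected smooth calibration to error $\alpha$ in time $l^{O(1/\alpha)}$, using polynomial kernels. Under an assumption on refuting random XOR formulas, they rule out time $l^{O(\log^{0.99}(1/\alpha))}$. Their lower bounds concern the auditing of particular notions. Ours concern learning, cover all guarantees, and give the exact exponent.

The closest work technically is by Okoroafor [Oko26]. For scalar outcomes, he shows that black-box ERM learners need $\tilde\Theta(d/\epsilon^3)$ samples for multicalibration, over a range of VC dimensions $d$. We use essentially his model. Hadamard tests, and random hypotheses that shield a planted one from the oracle, both appear in his paper. In our setting the planted group must realize an arbitrary prescribed profile and stay hidden up to $l^{k+1}d$ samples. Other recent bounds [CLNR26, NR26, HTY26, ROK26] focus on the dependence on $\epsilon$ for a fixed number of labels. We fix $\epsilon$ and let $l$ grow.

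Theorem 2 is modeled on optimality theorems for convex relaxations [Rag08, LRS15], which turn integrality gaps into general lower bounds. Hiding an assignment behind bounded independence is familiar from planted constraint satisfaction [FPV15] and the pattern matrix method [She11]. The block argument in Lemma 5.6 follows Montgomery-Smith [MS90].

Our lower bound concerns oracle access, and a particular explicit class may admit a cheaper algorithm. The constant error at which the bound applies depends on the guarantee and can be very small. The bound is consistent with the $\tilde O(l(d+k)/\alpha^4)$ upper bound of [GKSZ22], which controls each monomial to error $\alpha$. After labels are merged, up to $l^k$ such errors add, so that route gives $\tilde O(l^{4k+1}d)$ for our task.

## 3 Defining Guarantees and Their Degree

**Notation.** Let $\Delta_l$ be the probability simplex in $\mathbb R^l$. An *instance* consists of a distribution $\mathcal D$ on pairs $(x,y)\in\mathcal X\times\{e_1,\dots,e_l\}$ and a list $\mathcal C$ of at most $e^d$ functions $\mathcal X\to[0,1]$ that includes the constant $1$. We take $d$ to be a positive integer. Put $f^*(x)=\mathbf E[y\mid x]$ and $\mu_c=\mathbf E[c(x)]$. Let $\mathcal D_c$ be $\mathcal D$ reweighted by $c/\mu_c$. For $p\in\mathbb R^l$ and $S\subseteq[l]$, write $p_S=\sum_{\ell\in S}p_\ell$.

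Fix $r\ge2$ throughout. A coarsening $M:[l]\to[r]$ acts on vectors by $(Mp)_i=p_{M^{-1}(i)}$.

### 3.1 Guarantees and Learners

A *profile* is a probability law of a pair $(u,v)\in\Delta_r\times\Delta_r$. We compare profiles by the earthmover distance $W$ for the cost $\|u-u'\|_1+\|v-v'\|_1$. The space of profiles is compact and has diameter $4$. For a predictor $f:\mathcal X\to\Delta_l$, let $\nu(f;c,M)$ be the law of $(Mf(x),Mf^*(x))$ under $\mathcal D_c$.

Let $\mathrm{Cal}_k$ be the set of profiles such that
$$\mathbf E[q(u)(v-u)]=0\quad\text{for every real polynomial }q\text{ of degree less than }k.$$
These are exactly the profiles of predictors that are $(\mathcal C,0)$-degree-$k$ multicalibrated in the sense of [GKSZ22]. In one direction, $q(Mp)$ is a polynomial of degree less than $k$ in $p$. In the other, take $l=r$, $x=(u,v)$ and $\mathcal C=\{1\}$.

**Definition 3.1.** A *guarantee* is a nonempty closed set $\mathcal G$ of profiles. Its *degree* is the least $k\ge1$ with $\mathrm{Cal}_k\subseteq\mathcal G$, or $\infty$ if there is none.

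**Definition 3.2.** A predictor $f$ is *$\epsilon$-accurate* if for all $S\subseteq[l]$ and $c\in\mathcal C$,
$$\mathbf E(f_S(x)-y_S)^2\le\mathbf E(c(x)-y_S)^2+\epsilon.$$
It *$\epsilon$-satisfies* $\mathcal G$ if it is $\epsilon$-accurate and $W(\nu(f;c,M),\mathcal G)\le\epsilon$ for every $M$ and every $c\in\mathcal C$ with $\mu_c\ge\epsilon$.

Accuracy excludes trivial solutions, such as meeting a variance bound with a constant predictor. It is a mild requirement, since degree-2 multicalibration implies it [GKSZ22, Appendix A].

**Definition 3.3.** An *$(m,Q)$-learner* knows $\mathcal X$, $l$ and $d$, receives $m$ independent samples from $\mathcal D$, and makes at most $Q$ adaptive calls of two kinds.

- An *ERM call* takes a finitely supported $z:\mathcal X\to\mathbb R$ and returns some $c\in\mathcal C$ maximizing $\langle z,c\rangle=\sum_xz(x)c(x)$.
- A *lookup* returns any requested entry of the list $\mathcal C$.

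The learner may evaluate returned functions anywhere, use randomness, and compute without limit. It *achieves* a requirement if its output meets the requirement with probability at least $2/3$, on every instance and under every tie-breaking rule.

### 3.2 Repairing Approximately Calibrated Profiles

Let $\mathrm{err}_k(\nu)=\|\mathbf E_\nu[u^{\otimes(k-1)}\otimes(v-u)]\|_1$, where the norm is entrywise. On the simplex, every polynomial of degree less than $k$ agrees with a homogeneous one of degree $k-1$. So $\mathrm{Cal}_k$ is the zero set of the continuous function $\mathrm{err}_k$.

Rational interior points are dense in $\Delta_r$. We can therefore fix a finite set $Z$ of them, and a basis $(L_z)_{z\in Z}$ for the polynomials of degree less than $k$ on $\Delta_r$, such that $L_z(z')=\mathbf 1[z=z']$ for $z,z'\in Z$.

**Lemma 3.4.** *There is $K=K(k,r)$ such that $W(\nu,\mathrm{Cal}_k)\le K\,\mathrm{err}_k(\nu)$ for every profile $\nu$. Moreover, the finitely supported members of $\mathrm{Cal}_k$ in which $u$ always has positive rational coordinates are dense in $\mathrm{Cal}_k$.*

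*Proof.* The vector $g_z=\mathbf E_\nu[L_z(u)(v-u)]$ has coordinate sum zero and norm $O(\mathrm{err}_k(\nu))$. Suppose $\mathrm{err}_k(\nu)>0$, and put $\theta=K\,\mathrm{err}_k(\nu)/4$. For a large enough constant $K$, each $v_z=z-|Z|g_z/\theta$ lies in $\Delta_r$. Define
$$\nu'=\frac1{1+\theta}\Big(\nu+\frac\theta{|Z|}\sum_{z\in Z}\delta_{(z,v_z)}\Big).$$
Then $\mathbf E_{\nu'}[L_z(u)(v-u)]=0$ for each $z$, so $\nu'\in\mathrm{Cal}_k$. Also $W(\nu,\nu')\le4\theta$.

For density, approximate a member of $\mathrm{Cal}_k$ by finitely supported profiles with positive rational $u$. Their errors tend to zero, and the repair adds only finitely many atoms, all with $u\in Z$. ∎

## 4 Attaining the $k$th Level

**Theorem 4.1 (Upper bound of Theorem 1).** *Fix $k\ge2$. There is a learner with $\tilde O(l^kd/\epsilon^{12})$ samples whose output, with probability at least $2/3$, $\epsilon$-satisfies every guarantee of degree at most $k$. It uses $\mathrm{poly}(l^k,d,1/\epsilon)$ ERM calls, hypothesis evaluations and real operations.*

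Define the residual tensor
$$R_c(f)=\mathbf E\big[c(x)\,f(x)^{\otimes(k-1)}\otimes(y-f(x))\big].$$
We will make $\|R_c(f)\|_1$ small for all $c$. An ERM call cannot maximize this norm over $c$. Instead, we combine many calls into one bounded witness, so that boosting needs few rounds.

We use the multiplicative weights method in the following form [AHK12]. Suppose $n$ affine functions are bounded in absolute value by $V$ on a finite set $\mathcal F$. The method makes $s=O(V^2\log n/\theta^2)$ maximizations over $\mathcal F$ of convex combinations of these functions. It either concludes correctly that no point of $\mathrm{conv}\,\mathcal F$ makes them all nonnegative, or finds an average of $s$ members of $\mathcal F$ at which they are all at least $-\theta$.

Let $\mathcal H$ be the list of rows of a Sylvester–Hadamard matrix of order between $l$ and $2l$, restricted to $l$ columns. It contains the all-ones vector, and $\mathbf E_{\chi\in\mathcal H}[\chi\chi^{\mathsf T}]=I$.

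**Lemma 4.2.** *Given $f$ and $\alpha,\delta\in(0,1)$, an auditor with $\tilde O(l^kd/\alpha^4)$ fresh samples and polynomially many ERM calls does one of the following, except with probability $\delta$.*

- *It reports correctly that $\max_c\|R_c(f)\|_1\le\alpha$.*
- *It returns $g:\mathcal X\to[-2,2]^l$ with $\mathbf E\langle g(x),y-f(x)\rangle\ge\alpha/4$.*

*Here $\tilde O$ also hides logarithms of $1/\delta$.*

*Proof.* For an order-$k$ tensor $A$, define $A[p]\in\mathbb R^l$ by $\langle A[p],e\rangle=\langle A,p^{\otimes(k-1)}\otimes e\rangle$. If $A$ has entries in $[-1,1]$ and $p\in\Delta_l$, then $\|A[p]\|_\infty\le1$.

Let $c_0$ maximize $\|R_c(f)\|_1$, let $A$ be the sign pattern of $R_{c_0}(f)$, and put $g_0(x)=c_0(x)A[f(x)]$. The correlation $\mathbf E\langle g_0,y-f\rangle$ equals this maximum.

Put $\Lambda=l^{k/2}$. For $\chi$ uniform in $\mathcal H^{\otimes k}$, we have $A=\mathbf E[\langle A,\chi\rangle\chi]$ and $\mathbf E|\langle A,\chi\rangle|\le\|A\|_2\le\Lambda$. Hence $g_0$ lies in the convex hull of
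$$\mathcal F=\{x\mapsto\pm\Lambda\,c(x)\,\chi[f(x)]\;:\;c\in\mathcal C,\ \chi\in\mathcal H^{\otimes k}\}.$$
Any linear function of the values on a sample can be maximized over $\mathcal F$ with $2(2l)^k$ ERM calls.

Draw $m_0$ samples, and consider the constraints
$$\widehat{\mathbf E}\langle g,y-f\rangle-3\alpha/4\ge0,\qquad 1\pm g_\ell(x_i)\ge0\quad(i\le m_0,\ \ell\le l).$$
Their left sides are bounded by $3\Lambda$ on $\mathcal F$. Run multiplicative weights with $\theta=\alpha/4$, so that $s=O(l^k\log(m_0l)/\alpha^2)$. If it finds the constraints infeasible, report that the maximum is at most $\alpha$. Otherwise, clip its output to $[-2,2]^l$ and return it. Clipping changes nothing on the sample.

The output belongs to a set of at most $|\mathcal F|^s$ bounded functions, fixed before the sample is drawn. By Hoeffding's inequality and a union bound, it suffices to take
$$m_0=O\big((s\log|\mathcal F|+\log(1/\delta))/\alpha^2\big)=\tilde O(l^kd/\alpha^4)$$
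to estimate all their correlations, and that of $g_0$, within $\alpha/4$. On this event, a returned function has correlation at least $\alpha/4$. If the maximum exceeds $\alpha$, then $g_0$ is feasible, so a function is returned. ∎

*Proof of Theorem 4.1.* Start from the uniform predictor. Whenever the auditor returns $g$, replace $f_\ell(x)$ by $f_\ell(x)e^{\eta g_\ell(x)}$ with $\eta=\alpha/16$, and renormalize. By Hoeffding's lemma, the expected log loss falls by at least
$$\eta\,\mathbf E\langle g,y-f\rangle-2\eta^2\ge\alpha^2/128.$$
The loss starts at $\ln l$ and is nonnegative, so there are $O(\log l/\alpha^2)$ rounds. Choose $\delta$ for a union bound over the rounds. With $\tilde O(l^kd/\alpha^6)$ samples in total, we reach $\max_c\|R_c(f)\|_1\le\alpha$.

Merging entries cannot increase an $\ell_1$ norm, so
$$\mathrm{err}_k(\nu(f;c,M))=\|M^{\otimes k}R_c(f)\|_1/\mu_c\le\alpha/\mu_c.$$
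For accuracy, note that
$$(f_S-y_S)^2-(c-y_S)^2\le2c\,(y_S-f_S)-2f_S(y_S-f_S).$$
Since $k\ge2$ and $1\in\mathcal C$, the right side has expectation at most $4\alpha$. Take $\alpha=\epsilon^2/(K+4)$ and apply Lemma 3.4. ∎

**Remark 4.3.** The last paragraph needs only $\|M^{\otimes k}R_c(f)\|_1\le\alpha$ for all $c$ and $M$. This amounts to $|\mathcal C|\,r^l\,2^{r^k}$ bounded tests. A learner that enumerates them in each round needs $\tilde O(l+d)$ samples for fixed $k,r,\epsilon$.

## 5 Lifting Profiles to Lower Bounds

Write $\Gamma=\ln(ldQ)$, where $Q\ge1$.

**Theorem 5.1 (Formal restatement of Theorem 2).** *For every $k\ge1$, $\nu\in\mathrm{Cal}_k$ and $\epsilon\in(0,1)$, there are constants $\alpha,b>0$ with the following property. Suppose*
$$l\ge b,\qquad d\ge\Gamma^b,\qquad m\le l^{k+1}d/\Gamma^b.$$
*Then for every $(m,Q)$-learner that achieves $\alpha$-accuracy, there are an instance, a Boolean $c\in\mathcal C$ with $\mu_c\ge\alpha$, and a coarsening $M$ such that the output $f$ satisfies*
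$$\Pr\big[W(\nu(f;c,M),\nu)\le\epsilon\big]>1/2.$$

**Corollary 5.2 (Lower bound of Theorem 1).** *Let $\mathcal G$ have degree at least $k\ge2$. There are $\epsilon_0,b>0$ such that, whenever $l\ge b$ and $d\ge\Gamma^b$, every $(m,Q)$-learner that achieves $\epsilon_0$-satisfaction of $\mathcal G$ has $m>l^kd/\Gamma^b$.*

*Proof.* Choose $\nu\in\mathrm{Cal}_{k-1}\setminus\mathcal G$. Since $\mathcal G$ is closed, $W(\nu,\mathcal G)>2\epsilon$ for some $\epsilon\in(0,1)$. Apply Theorem 5.1 at level $k-1$ and put $\epsilon_0=\min(\alpha,\epsilon)$. A learner with $m\le l^kd/\Gamma^b$ would fail with probability greater than $1/2$. ∎

If $\mathcal G$ has infinite degree, this applies to every $k$. Taking $d=l$ then rules out any fully polynomial learner. With Theorem 4.1, this proves Theorem 1.

The rest of this section proves Theorem 5.1. Implied constants depend on $r,k,\nu,\epsilon$, but not on $b$.

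### 5.1 From Calibration to Bounded Independence

By Lemma 3.4, choose a finitely supported $\nu_0\in\mathrm{Cal}_k$ with $W(\nu_0,\nu)\le\epsilon/4$ in which $u$ has positive rational coordinates. Choose an integer $t>k$ such that $tu$ is always integral. Consider the following experiment.

1. Draw $(u,v)\sim\nu_0$.
2. Draw $a\in[r]^t$ uniformly among the strings in which each symbol $i$ occurs $tu_i$ times.
3. Draw a position $J\in[t]$, choosing $j$ with probability $\pi_j(a,v)=v_{a_j}/(tu_{a_j})$.

The string $a$ determines $u$. The probabilities $\pi_j$ of the positions with $a_j=i$ sum to $v_i$.

**Lemma 5.3.** *The position $J$ is uniform, and it is independent of $a_I$ for every $I\subseteq[t]$ with $|I|\le k$.*

*Proof.* We may assume $|I|=k$. Fix a pattern $s\in[r]^I$ in which symbol $i$ occurs $k_i$ times. In falling factorial notation,
$$\Pr[a_I=s\mid u,v]=P(u):=\frac{\prod_i(tu_i)_{k_i}}{(t)_k}.$$
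Let $\xi_j=\Pr[a_I=s,J=j]-\Pr[a_I=s]/t$. If $j\in I$ and $s_j=i$, then
$$\xi_j=\mathbf E\Big[\frac{P(u)}{tu_i}(v_i-u_i)\Big].$$
Since $k_i\ge1$, the quotient is a polynomial of degree $k-1$. So $\xi_j=0$, because $\nu_0\in\mathrm{Cal}_k$. The numbers $\xi_j$ with $j\notin I$ are equal by symmetry, and $\sum_j\xi_j=0$. Hence they vanish too. ∎

Write $\omega(a)$, $\omega(a,v)$ and $\omega_j(a)$ for the probabilities, in this experiment, of $a$, of $(a,v)$, and of $a$ together with $J=j$. Put $\psi_j=t\omega_j-\omega$. Lemma 5.3 says that $\psi_j$ sums to zero over the strings with any given $a_I$. Thus, for a *uniformly random* $a\in[r]^t$,
$$\mathbf E[\psi_j(a)\mid a_I]=0\qquad(|I|\le k).\tag{1}$$

### 5.2 The Null and Planted Distributions

Let $n=\lfloor l/t\rfloor$, and name $tn$ of the labels by the pairs in $[t]\times[n]$. Let $x$ be uniform on
$$\mathcal X=[n]^t\times[(ld)^{2k+3}].$$
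The last coordinate serves to make repeated sample points unlikely. The label of $x$ will always be one of $(1,x_1),\dots,(t,x_t)$, and we refer to it by its position $j$.

Let $p(x)$ be uniform on these $t$ labels. In the **null distribution**, $f^*=p$.

The **planted distribution** is chosen at random, together with a group $c^*$. Draw $M:[l]\to[r]$ uniformly, and put
$$a(x)=(M(1,x_1),\dots,M(t,x_t)),\qquad\eta=\frac1{4t},\qquad\rho=\frac{\epsilon\eta r^{-t}}{32}.$$
Given $M$, assign each point $x$ an independent state as follows, writing $a=a(x)$.

| State | Probability of the state | $c^*(x)$ | Probability of position $j$ under $f^*(x)$ |
|---|---|---|---|
| active with value $v$ | $\eta\,\omega(a,v)$ | $1$ | $\pi_j(a,v)$ |
| idle | $\rho$ | $1$ | $1/t$ |
| outside | $1-\rho-\eta\,\omega(a)$ | $0$ | $\dfrac{(1-\rho)/t-\eta\,\omega_j(a)}{1-\rho-\eta\,\omega(a)}$ |

The label probabilities in the last row are nonnegative and sum to one. They are chosen so that, averaged over the state, the position is uniform for every $M$. Given $M$, the probability that $c^*(x)=1$ is
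$$\gamma(a):=\rho+\eta\,\omega(a).$$
After one label at $x$ is observed in position $j$, Bayes' rule changes this probability to
$$\rho+\eta t\,\omega_j(a)=\gamma(a)+\eta\psi_j(a).\tag{2}$$
Both probabilities lie in $[\rho,1/2]$.

**Lemma 5.4.** *For large $l$, with probability at least $0.99$, the planted distribution has $\mu_{c^*}\ge\eta r^{-t}/2$ and $W(\nu(p;c^*,M),\nu_0)\le\epsilon/4$.*

*Proof.* Consider the fraction of points with a given string and a given state. Points that share no label have independent strings and states, so this fraction has variance at most $t/n$. There are constantly many such fractions. By Chebyshev's inequality, they all converge in probability to their means.

The mean fraction of active points with string $a$ and value $v$ is $\eta r^{-t}\omega(a,v)$. At such a point, $(Mp(x),Mf^*(x))$ is the corresponding pair $(u,v)$. The mean fraction of idle points is $\rho$. So the limiting profile is a mixture of $\nu_0$ and an idle part of weight at most $\epsilon/32$. It is within $\epsilon/8$ of $\nu_0$. ∎

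Two points *overlap* if they agree in at least $k+1$ of their first $t$ coordinates. Call a sample *regular* if its points are distinct and each overlaps at most $D$ sample points, counting itself. Two random points overlap with probability at most $2^t/n^{k+1}$. By Chernoff and union bounds, we can choose
$$D=O(m/l^{k+1}+\Gamma)$$
so that the sample is regular with probability at least $0.98$.

For every $M$, averaging over the states gives each regular labeled sample the probability $(t|\mathcal X|)^{-m}$. This is also its probability under the null distribution. Hence, conditioned on a regular sample, **$M$ is still uniform**. Conditioned further on $M$, the bits $c^*(x)$ are independent. Their means are given by (2) on the sample and by $\gamma(a(x))$ elsewhere.

### 5.3 Hiding the Planted Group from the Oracle

We need two tail estimates. The first is hypercontractivity [OD14, Section 10.3]. Let $F$ be a sum of functions, each depending on at most $t$ of a family of independent uniform $[r]$-valued variables. Then $\|F\|_s\le(rs)^{t/2}\|F\|_2$ for $s\ge2$. For $\delta\le e^{-2}$, Markov's inequality with $s=\ln(1/\delta)$ gives
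$$\Pr\big[|F|>e\,(r\ln(1/\delta))^{t/2}\|F\|_2\big]\le\delta.\tag{3}$$
The second is an anti-concentration bound.

**Lemma 5.5.** *Let $Y=\sum_iz_i(X_i-\mathbf EX_i)$, where the $X_i$ are independent bits with means in $[\rho,1/2]$. Put $\tau=\rho^3/32$. Then $\Pr[Y\ge\tau\|z\|_2]\ge\tau$.*

*Proof.* We may assume $\|z\|_2=1$. Then $\rho/2\le\mathbf EY^2\le1/4$ and $\mathbf EY^4\le1$. Hölder's inequality gives $(\mathbf E|Y|)^2\ge(\mathbf EY^2)^3/\mathbf EY^4\ge\rho^3/8$. Since $\mathbf EY^+=\mathbf E|Y|/2\le1/4$, we have $\mathbf EY^+/2\ge(\mathbf EY^+)^2\ge\tau$. By the Paley–Zygmund inequality,
$$\Pr[Y^+\ge\mathbf EY^+/2]\ge(\mathbf EY^+)^2/(4\mathbf EY^2)\ge\tau.\qquad∎$$

Put $\delta=1/(200Q)$.

**Lemma 5.6.** *There is a fixed class $\mathcal C_0\subseteq\{0,1\}^{\mathcal X}$ with $\ln|\mathcal C_0|=O(D\Gamma^t)$ such that, for every regular labeled sample and every $z\in\mathbb R^{\mathcal X}$,*
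$$\Pr\Big[\langle z,c^*\rangle>\max_{c\in\mathcal C_0}\langle z,c\rangle\ \Big|\ \text{the sample}\Big]\le4\delta.$$

*Proof.* Set
$$\lambda=\sqrt{\ln(1/\delta)}+e\,(r\ln(1/\delta))^{t/2}\sqrt D,\qquad B=\Big\lceil\frac{2\lambda^2}{\tau^2}\Big\rceil,\qquad T=\Big\lceil\frac{2\lambda\sqrt{2B}}\rho\Big\rceil,\qquad\zeta=\rho^T\tau^B.$$
Then $B$, $T$ and $\ln(1/\zeta)$ are all $O(D\Gamma^t)$. For $b\ge t+2$, the hypotheses of Theorem 5.1 give
$$D\Gamma^t=O(d/\Gamma).\tag{4}$$
In particular, $T\le|\mathcal X|$ for large $l$.

Fix $z$. Call the $T$ points with the largest $|z(x)|$ the *head*, and the others the *tail*. Let $h$ be the least $|z(x)|$ in the head, and let $\sigma$ be the Euclidean norm of $z$ on the tail. Define
$$\Theta(M)=\sum_{\rm head}z(x)^++\sum_{\rm tail}z(x)\gamma(a(x))+\lambda\sigma-\rho Th/2.$$

*Step 1: the planted group rarely exceeds $\Theta(M)$.* Condition on the sample. Given $M$, each head bit of $c^*$ differs from $\mathbf 1[z(x)>0]$ independently, with probability at least $\rho$. Each difference lowers the score by at least $h$. By the Chernoff bound, except with probability $e^{-\rho T/8}\le e^{-\lambda^2}\le\delta$, the head contributes at most $\sum_{\rm head}z(x)^+-\rho Th/2$.

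By Hoeffding's inequality, except with probability $\delta$, the tail contribution exceeds its mean given $M$ by at most $\sigma\sqrt{\ln(1/\delta)}$. By (2), this mean is $\sum_{\rm tail}z(x)\gamma(a(x))+F(M)$, where
$$F(M)=\eta\sum_{x\text{ sampled, in the tail}}z(x)\,\psi_{j(x)}(a(x))$$
and $j(x)$ is the observed position.

If $x$ and $x'$ do not overlap, conditioning on $a(x')$ fixes at most $k$ coordinates of $a(x)$ and leaves the others uniform. By (1), the product of their two terms has mean zero. Since $|\eta\psi_j|\le1$ and the sample is regular,
$$\mathbf EF^2\le\sum_{x,x'\text{ overlapping}}|z(x)z(x')|\le D\sigma^2,$$
where the sum is over sampled tail points. Apply (3) to $F$ and combine the three estimates:
$$\Pr[\langle z,c^*\rangle>\Theta(M)\mid\text{the sample}]\le3\delta.\tag{5}$$

*Step 2: a decoy sometimes reaches $\Theta(M)$.* Draw a *decoy* $c'$ by choosing a uniform $M$ and then independent bits $c'(x)$ with means $\gamma(a(x))$. We claim that for every $M$,
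$$\Pr[\langle z,c'\rangle\ge\Theta(M)\mid M]\ge\zeta.\tag{6}$$
With probability at least $\rho^T$, the head contributes $\sum_{\rm head}z(x)^+$. The tail is independent of the head. So it suffices that the tail exceed its mean by at least $\lambda\sigma-\rho Th/2$ with probability at least $\tau^B$.

If $\lambda\sigma\le\rho Th/2$, this follows directly from Lemma 5.5. Otherwise, the choice of $T$ gives $h^2<\sigma^2/(2B)$. Split the tail into $B$ blocks by adding each point in turn to the block where $z$ currently has the least squared norm. The final squared norms differ by at most $h^2$, so each is at least $\sigma^2/(2B)$. Apply Lemma 5.5 to each block. With probability at least $\tau^B$, the total excess is at least $\tau\sigma\sqrt{B/2}\ge\lambda\sigma$. This proves (6).

*Step 3: one set of decoys works for all $z$.* Halfspaces cut out at most $2^{|\mathcal X|^2}$ subsets of $\{0,1\}^{\mathcal X}$, by the standard count of threshold functions. Draw $\lceil|\mathcal X|^2/(\zeta\delta)\rceil$ independent decoys, each with its own $M$. They all miss a given set of decoy probability at least $\zeta\delta$ with probability at most $e^{-|\mathcal X|^2}$. So some outcome $\mathcal C_0$ meets every halfspace of decoy probability at least $\zeta\delta$. Fix this $\mathcal C_0$. It depends on neither $z$ nor the sample. It has the claimed size because $\ln|\mathcal X|=O(\Gamma)$.

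Let $\theta=\max_{c\in\mathcal C_0}\langle z,c\rangle$. The halfspace $\{\langle z,\cdot\rangle>\theta\}$ misses $\mathcal C_0$. By (6),
$$\zeta\Pr_M[\Theta(M)>\theta]\le\Pr[\langle z,c'\rangle>\theta]<\zeta\delta.$$
The planted $M$ is uniform given the sample, so it too has $\Theta(M)\le\theta$ except with probability $\delta$. Combining this with (5) proves the lemma. ∎

### 5.4 Proof of Theorem 5.1

The *null list* consists of the following functions, in order:

1. the functions $x\mapsto p_S(x)$, for $S=\{\ell:\chi_\ell=1\}$ and $\chi\in\mathcal H$, which include the constant $1$;
2. the members of $\mathcal C_0$;
3. $100Q$ further copies of the constant $1$.

The *planted list* is the same, except that a uniformly random one of the last $100Q$ entries is replaced by $c^*$. By (4), both lists have length at most $e^d$ when $b$ is large. ERM calls return the earliest maximizer.

Draw the planted instance and a sample from it. Run the learner twice, with this sample and the same coins. Let $f$ be its output with the planted list, and $f_0$ its output with the null list.

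*The two runs usually agree.* Condition on a regular sample and on the coins. The calls of the null-list run are now fixed. The runs can first differ only if one of these calls looks up the position of $c^*$, or is an ERM call on which $c^*$ strictly beats all of $\mathcal C_0$. By Lemma 5.6, this has probability at most $0.01+4\delta Q=0.03$.

*The output is usually close to $p$.* Each regular sample has the same probability as under the null distribution. So with probability at least $2/3-0.02$, the sample is regular and $f_0$ is $\alpha$-accurate for the null instance. There $f^*=p$, and comparison with $c=p_S$ gives $\mathbf E((f_0)_S-p_S)^2\le\alpha$ for each set $S$ in the list. Since $\langle\chi,f_0-p\rangle=2((f_0)_S-p_S)$, averaging over $\chi\in\mathcal H$ gives $\mathbf E\|f_0-p\|_2^2\le4\alpha$. Both are probability vectors, and $p(x)$ has $t$ nonzero entries. Hence
$$\mathbf E\|f_0-p\|_1=2\,\mathbf E\sum_\ell(p_\ell-(f_0)_\ell)^+\le2\sqrt t\;\mathbf E\|f_0-p\|_2\le4\sqrt{t\alpha}.$$

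With probability at least $2/3-0.06>1/2$, this bound holds, $f=f_0$, and the conclusion of Lemma 5.4 holds. The point $x$ is uniform under both distributions, so on this event
$$W(\nu(f;c^*,M),\nu)\le\frac{4\sqrt{t\alpha}}{\eta r^{-t}/2}+\frac\epsilon4+\frac\epsilon4.$$
Choose $\alpha\le\eta r^{-t}/2$ small enough that the right side is at most $\epsilon$. By averaging, we can fix $M$, the states and the position of $c^*$ so that the event still has probability greater than $1/2$. ∎

The last step uses only the bound on $\mathbf E\|f_0-p\|_1$, so the theorem also holds for randomized predictors.

## 6 The Hierarchy as a Proof System

### 6.1 Soundness and Completeness

Let $\Phi:\Delta_r\times\Delta_r\to\mathbb R$ be continuous. A *level-$k$ certificate* for the inequality $\mathbf E\Phi\le\beta$ is a vector $q$ of $r$ polynomials of degree less than $k$ such that
$$\Phi(u,v)\le\beta+\langle q(u),v-u\rangle\qquad\text{for all }u,v\in\Delta_r.$$

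**Theorem 6.1 (Formal restatement of Theorem 3).** *A guarantee $\{\nu:\mathbf E_\nu\Phi\le\beta\}$ has degree at most $k$ if and only if it has a level-$k$ certificate. Thus, for $k\ge2$, Theorem 4.1 applies when a certificate exists. Otherwise Corollary 5.2 applies with exponent $k+1$.*

*Proof.* A certificate proves the inequality on $\mathrm{Cal}_k$ by taking expectations. For the converse, note that the profiles form a compact convex set. The quantity $\mathbf E_\nu[\Phi-\langle q(u),v-u\rangle]$ is continuous and affine in each of $\nu$ and $q$. Its infimum over $q$ is $-\infty$ unless $\nu\in\mathrm{Cal}_k$. Sion's minimax theorem therefore gives
$$\max_{\nu\in\mathrm{Cal}_k}\mathbf E_\nu\Phi=\inf_q\max_{u,v}\big[\Phi(u,v)-\langle q(u),v-u\rangle\big].$$

It remains to show that the infimum is attained. We may assume $\sum_iq_i=0$. Along a minimizing sequence, $\langle q(z),v-z\rangle$ is bounded below, uniformly over $z\in Z$ and $v\in\Delta_r$. Each $z$ is interior, so $q(z)$ stays bounded. Since $q=\sum_zq(z)L_z$, a subsequence converges. ∎

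For example, take $d=l$ and a budget of $l^sd$ samples, where $2\le k<s<k+1$. The best bound on $\mathbf E\Phi$ that an oracle-efficient learner can enforce, to arbitrarily small constant error, is exactly the best bound certified at level $k$.

### 6.2 Moments and Weight Functions

**Corollary 6.2.**

*(a) Let $\varphi$ be continuous and convex on $\Delta_r$, and differentiable in the interior. The guarantee $\mathbf E\varphi(u)\le\mathbf E\varphi(v)$ has degree at most $k$ if and only if $\varphi$ is a polynomial of degree at most $k$.*

*(b) Let $w:\Delta_r\to\mathbb R^r$ be continuous, normalized so that $\sum_iw_i=0$. The guarantee $\mathbf E\langle w(u),v-u\rangle=0$ has degree at most $k$ if and only if $w$ is a polynomial map of degree less than $k$.*

*Proof.* (a) If $\varphi$ is such a polynomial, then $q=-\nabla\varphi$ is a certificate by convexity. Conversely, a certificate says that $v\mapsto\varphi(v)+\langle q(u),v\rangle$ is minimized at $v=u$. At interior points, the derivatives of $\varphi$ along the simplex are then polynomials of degree less than $k$. So $\varphi$ is a polynomial of degree at most $k$.

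(b) Sufficiency is the definition of $\mathrm{Cal}_k$. For necessity, Theorem 6.1 gives $q$ with $\sum_iq_i=0$ and $\langle w(u)-q(u),v-u\rangle\le0$ for all $u,v$. This forces $w=q$ in the interior, and hence everywhere. ∎

With $\varphi(u)=u_1^k$ and $k\ge2$, enforcing the $k$th moment upper bound of [GKSZ22] on all label subsets costs $\tilde\Theta(l^kd)$ samples. In particular, every level of the hierarchy costs a further factor of $l$. Taking $\varphi$ to be negative entropy shows that no fully polynomial learner can avoid understating entropy.

### 6.3 Multi-Group Classification

Let $r=2$, and use the coordinates $s=2u_1-1$ and $s^*=2v_1-1$. A user must guess whether the label lies in a given subset. She answers "yes" with probability $\kappa(s)$, for a continuous $\kappa:[-1,1]\to[0,1]$. Her excess errors over always answering "no" and always answering "yes" are
$$\mathbf E[-\kappa(s)s^*]\qquad\text{and}\qquad\mathbf E[(1-\kappa(s))s^*].$$
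Let $\mathcal G_{\kappa,\beta}$ be the guarantee that both are at most $\beta$. This is a basic form of multi-group learning. To compete with a Boolean hypothesis $h$ on a group $g$, one includes $gh$ and $g(1-h)$ in $\mathcal C$.

**Corollary 6.3.** *For $0<\beta\le1/100$, the least degree of $\mathcal G_{\kappa,\beta}$ over all rules $\kappa$ is $\Theta(1/\beta)$. Hence, with the best rule, the oracle-efficient sample complexity is $l^{\Theta(1/\beta)}d$, up to logarithmic factors.*

*Proof.* For the upper bound, take an odd $n\ge16/\beta$, and let $T_n$ be the Chebyshev polynomial. Let $\xi$ have density proportional to $(T_n(s)/s)^4$ on $[-1,1]$. We have $|T_n(s)/s|\le\min(n,1/|s|)$ throughout, and $|T_n(s)/s|\ge n/2$ for $|s|\le1/n$. Integrating gives $\mathbf E|\xi|\le16/n\le\beta$.

The rule $\kappa(s)=\Pr[\xi\le s]$ is a polynomial of degree $4n-3$. On $\mathrm{Cal}_{4n}$ we may therefore replace $s^*$ by $s$ in both excess errors. By Markov's inequality, both $-\kappa(s)s$ and $(1-\kappa(s))s$ are at most $\mathbf E|\xi|\le\beta$.

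For the lower bound, suppose $\mathcal G_{\kappa,\beta}$ has degree at most $k$. Point masses with $s=s^*$ belong to $\mathrm{Cal}_k$, so $\kappa(-10\beta)\le0.1$ and $\kappa(10\beta)\ge0.9$. Theorem 6.1 gives a polynomial $q$ of degree less than $k$ with $-\kappa(s)s^*\le\beta-q(s)(s^*-s)$. Setting $s^*=\pm1$ yields
$$\frac{\kappa(s)-\beta}{1+s}\le q(s)\le\frac{\kappa(s)+\beta}{1-s}.$$
Thus $|q|\le3$ on $[-1/2,1/2]$, while $q(10\beta)-q(-10\beta)\ge1/2$. Bernstein's inequality for polynomials gives $|q'|\le7k$ on $[-0.1,0.1]$. It follows that $k\ge1/(280\beta)$. ∎
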